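# Accelerated Gradient Descent with Geodesic Search Can Be Slower than Subspace Iteration from a Random Start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a lower bound for the accelerated gradient method on the Grassmann manifold that Alimisis, Vary and Vandereycken proposed for computing the $p$ leading eigenvectors of a symmetric $n\times n$ matrix. Near the solution, this method needs $\tilde O(1/\sqrt\delta)$ iterations, where $\delta$ is the spectral gap. Its authors attribute the restriction to nearby starting points to their proof. We show that the restriction cannot be dropped. For a sequence of gaps $\delta\to0$, we construct matrices with four distinct eigenvalues in $[0,1]$, and with $n$ and $p$ polynomial in $1/\delta$. From a uniformly random start, the constant-parameter version of the method needs, with high probability, $\Omega\big(\log^2 n/(\delta\log(1/\delta))\big)$ iterations on them to reach constant accuracy. This can exceed the iteration count of subspace iteration by any prescribed factor. For every other admissible initial parameter, the same comparison holds in larger dimensions. For large $p$, we also give starting subspaces with arbitrarily small principal angles from which the method does not converge to the solution. All results concern exact arithmetic, an exact geodesic search and exact spectral parameters.

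## 1 Introduction

Iterative solvers for the symmetric eigenvalue problem are usually started at random, since a good approximation of the wanted eigenvectors is seldom available. For the classical methods this costs little. If the spectrum lies in $[0,1]$ and the spectral gap is $\delta$, subspace iteration reaches constant accuracy in $O(\delta^{-1}\log n)$ iterations. Chebyshev iteration and block Lanczos need $O(\delta^{-1/2}\log n)$ [14].

Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$, and let $\delta=\lambda_p-\lambda_{p+1}>0$. The span $\mathcal V_\alpha$ of the $p$ leading eigenvectors is the unique minimizer of
$$f(\mathcal X)=-\operatorname{Tr}(X^TAX)$$
on the Grassmann manifold $\operatorname{Gr}(n,p)$. Here and below, $X$ is an orthonormal basis of the subspace $\mathcal X$. We write $\theta_{\max}(\mathcal X)$ for the largest principal angle between $\mathcal X$ and $\mathcal V_\alpha$.

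Alimisis, Vary and Vandereycken [4] minimize $f$ by a Riemannian version of Nesterov's method, in which a search along a geodesic selects the momentum. With $\gamma=2(\lambda_1-\lambda_n)$, they prove an iteration complexity of $\tilde O(\sqrt{\gamma/\delta})$ when the initial distance to $\mathcal V_\alpha$ is at most a constant times $(\delta/\gamma)^{3/4}$. They regard this hypothesis as an artifact of the analysis [4, Section 2.4]. This leads to the following question.

> Given the exact values of $\delta$ and $\gamma$, is the method of [4] still accelerated when it starts from a uniformly random subspace?

The answer is no. On suitable matrices it is, with high probability, slower than the methods it is meant to accelerate.

## 2 Contributions and related work

### 2.1 Contributions

The method has one free parameter $\gamma_0$, which ranges over an interval $[\gamma_*,\gamma]$. The choice $\gamma_0=\gamma_*$ makes all its step-size parameters constant.

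Our main result (Theorem 11) concerns a sequence of gaps $\delta\to0$ and matrices with four suitably tuned eigenvalues in $[0,1]$, with $p=\Theta(n^{3/5})$. For $\gamma_0=\gamma_*$ and a uniformly random start, with probability at least $1-1/n$, the angle $\theta_{\max}$ stays at least $\pi/3$ for
$$\Omega\left(\frac{\log^2 n}{\delta\log(1/\delta)}\right)$$
iterations. The dimension can be polynomial in $1/\delta$. Hence no bound of the form $\delta^{-a}\operatorname{polylog}(n,1/\delta)$ with $a<1$ holds for a random start.

Raising the degree of this polynomial makes the method slower than both subspace iteration and steepest descent by any prescribed factor (Section 8). For an arbitrary $\gamma_0\in[\gamma_*,\gamma]$ we obtain the same comparison, but with $n$ at least exponential in $\delta^{-1/2}$.

A simpler example (Theorem 4) treats warm starts. If $p$ may be large, no bound on $\theta_{\max}(\mathcal X_0)$ that depends only on $\delta$ and $\gamma$ guarantees convergence. Thus the Riemannian distance in the hypothesis of [4] cannot be replaced by the angle used in classical eigenvalue bounds.

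These results concern the algorithm of [4] as stated, in exact arithmetic. They are not oracle lower bounds, and they do not determine the best exponent in the radius $(\delta/\gamma)^{3/4}$.

### 2.2 Acceleration and its limits on manifolds

The method of [4] combines the scheme of Zhang and Sra [20] with the search of [2, 13]. The choice $\gamma_0=\gamma_*$ corresponds to the constant step scheme of [20]. Zhang and Sra observed that the momentum iterate can move far from the other iterates, and they asked for adversarial instances. Our examples exploit this effect.

Other schemes have guarantees on larger domains for geodesically convex functions [1, 10, 12]. The obstructions in [6, 9] apply to general first-order methods, but they need negative curvature and specially built objectives. Our manifold has nonnegative curvature, and our objective is the Rayleigh quotient itself.

### 2.3 Slow convergence of eigensolvers and gradient methods

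In high dimension, any method based on matrix-vector products needs $\Omega(\delta^{-1/2}\log n)$ products per eigenvector in the worst case [16]. Subspace iteration with tuned momentum attains this order [19]. We know of no earlier bound that separates the method of [4] from it.

Du et al. [7] built a spline function on which randomly initialized gradient descent is exponentially slow. We borrow their principle that one slow phase can push an iterate very close to the stable set of a saddle point. Lu, Diakonikolas and Wang [11] study large retracted gradient steps for the Rayleigh quotient on the sphere. They find motion of period two and long delays from special starting points, and they leave open whether a random start prevents such delays for their methods.

Failure of an eigensolver on an open set of starting points is known for the nonsymmetric Rayleigh quotient iteration [5]. Removing an eigenvector by placing a root of a filter at its eigenvalue is the idea of exact shifts [17]. Making a critical point periodic is a standard device in one-dimensional dynamics.

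### 2.4 Outline of the construction

The geodesic search uses one scalar for all $p$ columns. If most columns benefit from a long step, the search selects the momentum iterate, whatever happens to the remaining column. The method then becomes gradient descent with a step of order $\delta^{-1/2}$. From a random start this lasts for $T=\Theta(\delta^{-1/2}\log n)$ iterations or more.

In each long step, the remaining column can wind many times around a closed geodesic. We choose the eigenvalues so that it is attracted to a cycle of length three, in which one step acts as an exact shift at the *wanted* eigenvalue. The shift becomes geometrically more accurate from one period to the next. For constant parameters, the overlap with one wanted eigenvector therefore falls to $e^{-\Omega(T^2)}$. Afterwards it can grow by at most a factor $O(\delta^{-1/2})$ per iteration.

## 3 Geodesics and basic calculations for the algorithm

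We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. All our matrices are diagonal with
$$\lambda_1=\dots=\lambda_p=1,\qquad\lambda_n=0 .$$
Thus $\gamma=2$ and $\mathcal V_\alpha=\operatorname{span}(e_1,\dots,e_p)$. The gap $\delta$ is always below a sufficiently small absolute constant. Recall that $\cos\theta_{\max}(\mathcal X)$ is the minimum of $\|X^Te\|$ over unit vectors $e\in\mathcal V_\alpha$.

**Geodesics.** The following facts are standard [3, 8]. Put $\mathsf c(x)=\cos\sqrt x$ and $\mathsf s(x)=\sin(\sqrt x)/\sqrt x$. For a tangent vector $\Xi$ at $Y$, of any length,
$$\operatorname{Exp}_{\mathcal Y}(\Xi)=\operatorname{span}\big(Y\mathsf c(\Xi^T\Xi)+\Xi\,\mathsf s(\Xi^T\Xi)\big).\tag{1}$$
For a minimizing geodesic from $\mathcal X$ to $\mathcal V$, there are orthonormal bases $(x_i)$ and $(v_i)$ with principal angles $\phi_i\in[0,\pi/2]$ such that the vectors
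$$\frac{\sin((1-r)\phi_i)\,x_i+\sin(r\phi_i)\,v_i}{\sin\phi_i}\qquad\text{and}\qquad\frac{\phi_i}{\sin\phi_i}(v_i-\cos\phi_i\,x_i)\tag{2}$$
form, respectively, an orthonormal basis of its point at $r\in[0,1]$ and the columns of $\operatorname{Log}_{\mathcal X}(\mathcal V)$. If there are several minimizing geodesics, our results hold for any choice.

Let $G=(I-YY^T)AY=-\frac1\gamma\operatorname{grad}f(\mathcal Y)$. A gradient step of size $t/\gamma$ produces the orthonormal matrix
$$\Phi_t(Y)=Y\mathsf c(Q)+tG\,\mathsf s(Q),\qquad Q=t^2G^TG.\tag{3}$$

**The algorithm.** Set
$$\mu=\frac{8\delta}{\pi^2},\qquad\beta=\frac15\sqrt{\frac\mu\gamma},\qquad\Gamma=\sqrt{\beta^2+(1+\beta)\frac\mu\gamma},\qquad\gamma_*=\frac{\Gamma-\beta}{\Gamma+\beta}\,\mu .$$

> **Algorithm 1** (Algorithm 2 of [4]). Choose $\mathcal X_0=\mathcal V_0$ and $\gamma_0\in[\gamma_*,\gamma]$. For $k\ge0$:
>
> 1. Let $\mathcal Y_k$ minimize $f$ on the minimizing geodesic from $\mathcal V_k$ to $\mathcal X_k$.
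> 2. Let $\alpha_k>0$ solve $4\gamma\alpha_k^2=(1-\alpha_k)\gamma_k+\alpha_k\mu=:\bar\gamma_{k+1}$, and put $\gamma_{k+1}=\bar\gamma_{k+1}/(1+\beta)$.
> 3. $\mathcal X_{k+1}=\operatorname{Exp}_{\mathcal Y_k}\big(-\frac1\gamma\operatorname{grad}f(\mathcal Y_k)\big)$.
> 4. $\mathcal V_{k+1}=\operatorname{Exp}_{\mathcal Y_k}\Big(\frac{(1-\alpha_k)\gamma_k}{\bar\gamma_{k+1}}\operatorname{Log}_{\mathcal Y_k}(\mathcal V_k)-\frac{2\alpha_k}{\bar\gamma_{k+1}}\operatorname{grad}f(\mathcal Y_k)\Big)$.

Since $f$ is $\gamma$-smooth [3], we always have $f(\mathcal Y_{k+1})\le f(\mathcal X_{k+1})\le f(\mathcal Y_k)$. Put
$$h_k=\frac1{2\alpha_k},\qquad h=\frac1{\Gamma-\beta}.$$
The gradient term in step 4 equals $h_kG$. Therefore
$$\mathcal Y_k=\mathcal V_k\quad\Longrightarrow\quad X_{k+1}=\Phi_1(Y_k),\quad V_{k+1}=\Phi_{h_k}(Y_k).\tag{4}$$
We have $1/h=\beta(\sqrt{26+25\beta}-1)$ and $\beta=2\sqrt\delta/(5\pi)$. So $h$ is a continuous decreasing function of $\delta$, and
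$$\lim_{\delta\to0}h^2\delta=\frac{25\pi^2}{4(\sqrt{26}-1)^2}\in(3.6,\,3.7).\tag{5}$$

**Lemma 1.** *For all $k$, we have $5/4\le h_k\le h$ and $h-h_k\le2h^3e^{-k/(2h)}$. If $\gamma_0=\gamma_*$, then $h_k=h$ for all $k$.*

*Proof.* Let $\alpha_*=1/(2h)$. The definitions give
$$(1+\beta)\gamma_*=4\gamma\alpha_*^2,\qquad\alpha_*(\mu-\gamma_*)=\beta\gamma_* .$$
Hence $\gamma_*$ is a fixed point of step 2, with $\alpha_k=\alpha_*$.

If $\gamma_k\le\gamma$, then the quadratic $4\gamma\alpha^2-(1-\alpha)\gamma_k-\alpha\mu$ is positive at $\alpha=2/5$, so $\alpha_k<2/5$ and $\gamma_{k+1}\le\gamma$. Both $\alpha_k$ and $\gamma_{k+1}$ increase with $\gamma_k$. By induction, $\gamma_*\le\gamma_k\le\gamma$ and $\alpha_*\le\alpha_k\le2/5$.

Subtracting the fixed point equation from step 2 gives
$$(1+\beta)(\gamma_{k+1}-\gamma_*)=(1-\alpha_k)(\gamma_k-\gamma_*)+\beta\gamma_*(\alpha_k/\alpha_*-1).$$
Since $\alpha_k/\alpha_*=\sqrt{\gamma_{k+1}/\gamma_*}\le\gamma_{k+1}/\gamma_*$, it follows that $\gamma_{k+1}-\gamma_*\le(1-\alpha_*)(\gamma_k-\gamma_*)$. The claim now follows from $h-h_k\le h(\gamma_{k+1}-\gamma_*)/\gamma_*$ and $\gamma/\gamma_*=(1+\beta)h^2\le2h^2$. ∎

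The next lemma limits how fast a lost eigenvector can return, whatever the search does.

**Lemma 2.** *Let $e\in\mathcal V_\alpha$ be a unit vector with $\|Y_k^Te\|,\|V_k^Te\|\le u$. Then*
$$\|X_{k+1}^Te\|\le2u,\qquad\|V_{k+1}^Te\|\le(h+4)u,\qquad\|Y_{k+1}^Te\|\le(h+6)u.$$

*Proof.* By (1), a step along $\Xi$ increases $\|Y^Te\|$ by at most $\|\Xi^Te\|$. The vector $G^Te=(I-Y_k^TAY_k)Y_k^Te$ has norm at most $u$. By (2), $\|\operatorname{Log}_{\mathcal Y_k}(\mathcal V_k)^Te\|\le(\pi/2+1)u$, and the coefficient of this term in step 4 lies in $[0,1]$. This proves the first two bounds. The coefficients in the first formula of (2) lie in $[0,1]$, so $\|Y_{k+1}^Te\|\le\|X_{k+1}^Te\|+\|V_{k+1}^Te\|$. ∎

We also need a standard perturbation bound that does not depend on the dimension.

**Lemma 3.** *If $Q,\tilde Q\succeq0$, then $\|\mathsf c(Q)-\mathsf c(\tilde Q)\|$ and $\|\mathsf s(Q)-\mathsf s(\tilde Q)\|$ are at most $\|Q-\tilde Q\|$.*

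*Proof.* Let $S(r)$ be either $\mathsf c(r^2Q)$ or $r\,\mathsf s(r^2Q)$, and define $\tilde S$ likewise. Then $S''=-QS$, the initial data do not depend on $Q$, and $\|\tilde S(r)\|\le1$ on $[0,1]$. The claim follows from variation of constants:
$$S(1)-\tilde S(1)=-\int_0^1(1-r)\,\mathsf s\big((1-r)^2Q\big)(Q-\tilde Q)\tilde S(r)\,dr.\qquad∎$$

## 4 A first example

Consider a column at angle $\theta$ in the plane of two eigenvectors whose eigenvalues differ by $d$. If the other columns are orthogonal to this plane, then $\Phi_t$ moves the angle to $F_{td}(\theta)$, where
$$F_b(\theta)=\theta-b\sin\theta\cos\theta .$$

**Theorem 4.** *Let $\delta$ be sufficiently small, $\gamma_0\in[\gamma_*,\gamma]$ and $0<\eta<\pi/4$. For all sufficiently large $p$, the matrix $A=\operatorname{diag}(I_p,(1-\delta)I_{p-1},0)$ admits an $\mathcal X_0$ with $\theta_{\max}(\mathcal X_0)\le\eta$ for which Algorithm 1 has $\theta_{\max}(\mathcal X_k)=\pi/2$ for all large $k$.*

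*Proof.* Let $\mathcal S(\phi,\theta)$ be spanned by $\cos\phi\,e_i+\sin\phi\,e_{p+i}$ for $i<p$, together with $\cos\theta\,e_p+\sin\theta\,e_{2p}$. On this family,
$$f=-p+(p-1)\delta\sin^2\phi+\sin^2\theta,$$
and $\Phi_t$ acts by $(\phi,\theta)\mapsto(F_{t\delta}(\phi),F_t(\theta))$.

Each $F_{h_k}$ maps an interval $[-r,r]$ onto a symmetric interval of positive length. By Lemma 1, $h_k\ge5$ for large $k$, and then $|F_{h_k}(\theta)|\ge2|\theta|$ for $|\theta|\le\pi/4$. So the successive images of $[-\eta,\eta]$ eventually contain $\pi/2$. Choose $m$ and $\theta_0\in[-\eta,\eta]$ such that the recursion $\theta_{k+1}=F_{h_k}(\theta_k)$ gives $\theta_m=\pi/2$.

Put $\phi_0=\eta$, $\phi_{k+1}=F_{h_k\delta}(\phi_k)$ and $\phi'_{k+1}=F_\delta(\phi_k)$. Since $\delta<h_k\delta<1$, we have $0<\phi_{k+1}<\phi'_{k+1}<\phi_k$. None of these numbers depends on $p$.

Start from $\mathcal S(\phi_0,\theta_0)$, and suppose $\mathcal Y_k=\mathcal V_k=\mathcal S(\phi_k,\theta_k)$ for some $k<m$. By (4), a minimizing geodesic from $\mathcal V_{k+1}$ to $\mathcal X_{k+1}$ moves $\phi$ linearly from $\phi_{k+1}$ to $\phi'_{k+1}$, and moves $\theta$ linearly by at most $\pi/2$. The derivative of $f$ along it is at least
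$$(p-1)\,\delta\,(\phi'_{k+1}-\phi_{k+1})\sin(2\phi_{k+1})-\pi/2 .$$
For large $p$ this is positive for all $k<m$, so $\mathcal Y_{k+1}=\mathcal V_{k+1}$. By induction, $\mathcal Y_m=\mathcal V_m$ is orthogonal to $e_p$. Lemma 2 with $u=0$ shows that all later iterates are too. ∎

This starting point is exceptional. To handle a random start, we replace the exact hit by an attracting cycle.

## 5 Towards an example with a random start

From now on,
$$A=\operatorname{diag}(I_p,\;1-\delta,\;LI_{n-p-2},\;0),\qquad L=1-\nu,\tag{6}$$
where
$$10\le h^2\nu\le11,\qquad\delta\le\tfrac25\nu .\tag{7}$$
For an orthonormal $Y$, let $C$ consist of its first $p$ rows and $W$ of its first $p+1$ rows, and let $y^T$ be its last row. Put
$$\Delta=\operatorname{diag}(\nu I_p,\nu-\delta),\qquad\rho=\|y\|^2,\qquad\omega=\|W\|,\qquad E=\operatorname{Tr}(W^T\Delta W).$$
With $H=LI-A=\operatorname{diag}(-\Delta,0,L)$, we have
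$$D:=Y^THY=Lyy^T-W^T\Delta W,\qquad G=YD-HY,\qquad f=-pL+L\rho-E.\tag{8}$$

We first give a condition under which the search selects the momentum iterate.

**Proposition 5.** *Let $\omega^2\le1/10$, $\nu E\ge20$ and $5/4\le t\le h$. Then $f$ decreases strictly along every minimizing geodesic from $\Phi_1(Y)$ to $\Phi_t(Y)$.*

*Proof.* Write $\mathcal E$ for $\operatorname{Tr}(W^T\Delta W)$ as a function on $\operatorname{Gr}(n,p)$, so that $E=\mathcal E(Y)$. It is the block Rayleigh quotient of a matrix with spectrum in $[0,\nu]$. Hence $|\mathcal E''|\le2\nu v^2$ along any geodesic of speed $v$. Also,
$$\|G\|_F^2\le\|HY\|_F^2\le1+\nu E\le2\nu E .$$

Along $r\mapsto\Phi_r(Y)$, the initial velocity of $W$ is $\Delta W+WD$. Since $\Delta\succeq\frac35\nu I$ and $D\succeq-\nu\omega^2I$, the initial derivative of $\mathcal E$ is
$$2\operatorname{Tr}\big(W^T\Delta(\Delta W+WD)\big)\ge2\left(\tfrac35-\tfrac1{10}\right)\nu E=\nu E.$$
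The second derivative is at least $-4\nu^2E$. Therefore
$$\mathcal E(\Phi_t(Y))-\mathcal E(\Phi_1(Y))\ge(t-1-2t^2\nu)\,\nu E .$$

Parametrize a minimizing geodesic from $\Phi_1(Y)$ to $\Phi_t(Y)$ by $[0,1]$. Its speed is at most $t\|G\|_F$, so $|\mathcal E''|\le4t^2\nu^2E$ on it. By the mean value theorem, at each of its points,
$$\mathcal E'\ge(t-1-6t^2\nu)\,\nu E\ge t\left(\tfrac15-\tfrac{66}h\right)\nu E\ge\tfrac15\nu E\ge4 .$$
Its velocity has spectral norm at most $\pi/2$, so $|\rho'|\le\pi$. By (8), $f'\le\pi-4<0$. ∎

Next we describe one long step $Y^+=\Phi_t(Y)$. By (3) and (8), a row of $Y$ that belongs to the eigenvalue $1-\ell$ is multiplied on the right by
$$M_\ell=\mathsf c(Q)+t\big(D+(\nu-\ell)I\big)\mathsf s(Q),\qquad Q=t^2\big(L^2yy^T+W^T\Delta^2W-D^2\big).\tag{9}$$
The scalar counterparts are
$$\chi_\ell(\rho,t)=\mathsf c(q)+t(L\rho+\nu-\ell)\,\mathsf s(q),\qquad q=t^2L^2\rho(1-\rho),\qquad R(\rho,t)=\rho\,\chi_1^2 .$$
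For $\rho=\sin^2\theta$, the addition formulas give
$$\chi_1\sin\theta=\sin F_{tL}(\theta),\qquad\chi_\nu\cos\theta=\cos F_{tL}(\theta),\qquad R=\sin^2F_{tL}(\theta).\tag{10}$$

We write $O^*(x)$ for a quantity of norm at most $h^cx$, where $c$ is an absolute constant. The functions $\mathsf c,\mathsf s$ and their first two derivatives are bounded on $[0,\infty)$. Hence $\chi_\ell$, $R$ and their first two derivatives in $(\rho,t)$ are $O^*(1)$ for $\rho,\ell\in[0,1]$ and $0\le t\le h$.

When $y\ne0$, we put
$$a=y/\|y\|,\qquad\Pi=I-aa^T,\qquad z=Wa,\qquad U=W\Pi .$$
The vector $Ya$ is the column that will cycle, and $z$ measures its coupling to the other columns.

**Proposition 6.** *Let $y\neq0$, $0\le t\le h$ and $0\le\ell\le1$.*

*(a) Both $M_\ell a$ and $M_\ell^Ta$ equal $\chi_\ell a+O^*(\omega\|z\|)$. Moreover,*
$$M_\ell=\chi_\ell\,aa^T+(1+t(\nu-\ell))\,\Pi+O^*(\omega^2).$$

*(b) There is an absolute constant $c_1$ such that, if $|\chi_1|\ge1/5$ and $\omega\le h^{-c_1}$, then $y^+\ne0$ and*
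$$\begin{aligned}\rho^+&=R(\rho,t)\big(1+O^*(\omega\|z\|)\big),&a^+&=\pm a+O^*(\omega\|z\|),\\ z^+&=\pm\operatorname{diag}(\chi_0I_p,\chi_\delta)\,z+O^*(\omega^2\|z\|),\qquad&U^+&=(I+t\Delta)U+O^*(\omega^3).\end{aligned}$$

*Proof.* (a) Replace $W$ by $U$ in the formulas for $D$ and $Q$. Since $Ua=0$, this gives
$$\tilde D=L\rho\,aa^T-U^T\Delta U,\qquad\tilde Q=q\,aa^T+t^2U^T\Delta(I-UU^T)\Delta U\succeq0 .$$
We have $\|W-U\|=\|z\|$ and $\|U\|\le\omega$, so $D-\tilde D$ and $Q-\tilde Q$ are $O^*(\omega\|z\|)$. By Lemma 3, the replacement changes $M_\ell$ by $O^*(\omega\|z\|)$. The symmetric matrices $\tilde D$ and $\tilde Q$ have the eigenvector $a$, with eigenvalues $L\rho$ and $q$. This proves the first claim. For the second, replace $W$ by $0$ instead. This changes $D$ and $Q$ by $O^*(\omega^2)$, into $L\rho\,aa^T$ and $q\,aa^T$.

(b) By (a), $y^+=M_1^Ty=\sqrt\rho\,(\chi_1a+O^*(\omega\|z\|))$. This gives the claims on $\rho^+$ and $a^+$. Applying (a) with $\ell=0$ and $\ell=\delta$ gives
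$$W^+a=\operatorname{diag}(\chi_0I_p,\chi_\delta)z+O^*(\omega^2\|z\|),\qquad W^+\Pi=(I+t\Delta)U+O^*(\omega^3).$$
Since $W^+=O^*(\omega)$, passing from $\pm a$ to $a^+$ changes both expressions by $O^*(\omega^2\|z\|)$. ∎

## 6 Choice of the eigenvalues

We use the two parameters $\delta$ and $\nu$ to make a critical point of $R$ periodic and to make $\chi_0$ vanish there.

**Proposition 7.** *For every sufficiently large integer $N$, there are $\delta=\Theta(N^{-2})$ and $\nu$ satisfying (7) such that $R(\cdot,h)$ has a cycle $\rho_0^*\mapsto\rho_1^*\mapsto\rho_2^*\mapsto\rho_0^*$ with the following properties:*

1. *$\rho_0^*=\sin^2\theta_*$ with $1/2<\theta_*<\pi/4$, and $\partial_\rho R(\rho_0^*,h)=0$.*
2. *$|\chi_1(\rho_i^*,h)|\ge1/2$ for $i=0,1,2$.*
3. *$\chi_0(\rho_0^*,h)=0$.*
4. *$\prod_{i=0}^2|\chi_\delta(\rho_i^*,h)|\le2/5$.*

*Proof.* We treat $b=hL$ as the unknown and use the complementary angle $\psi=\pi/2-\theta$. Note that $F_b(\pi/2-\psi)=\pi/2-F_{-b}(\psi)$. For large $b$, let $\theta_*=\frac12\arccos(1/b)$, so that $F_b'(\theta_*)=0$. For $x\in[10,11]$, put
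$$\nu=\frac x{b^2},\quad\psi_0=\frac\pi2-\theta_*,\quad\psi_1=\arctan(\nu\tan\psi_0),\quad\psi_2=F_{-b}(\psi_1),\quad\psi_3=F_{-b}(\psi_2).$$
As $b\to\infty$, uniformly in $x$,
$$\psi_0\to\pi/4,\qquad b^2\psi_1\to x,\qquad b\psi_2\to x,\qquad\psi_3\to x .$$
Since $F_{-b}$ increases on $[0,\pi/4]$, the number $\psi_3$ increases strictly with $x$. Also $13\pi/4\in(10,11)$. So there is a unique $x=x(b)$ with
$$\psi_3=\psi_0+3\pi .$$
It is continuous in $b$ and tends to $13\pi/4$.

With this choice, $F_{-b}(\psi_0)-\psi_1=b/2+\pi/4+o(1)$ is continuous in $b$. For each large $N$, it therefore equals $N\pi$ at some $b=2\pi N+O(1)$. Fix this $b$, and choose $\delta$ so that $h=b/(1-\nu)$. Then $h^2\nu\to13\pi/4$. By (5), $\delta=\Theta(N^{-2})$ and $\delta/\nu<0.37$ for large $N$. In particular, (7) holds.

Modulo $\pi$, the angles $\psi_0,\psi_1,\psi_2$ form a cycle of $F_{-b}$. By (10), the numbers $\rho_i^*=\cos^2\psi_i$ form a cycle of $R(\cdot,h)$, and property 1 holds. These numbers tend to $\frac12,1,1$. Since $\chi_1(\rho_i^*,h)^2=\rho_{i+1}^*/\rho_i^*$, with indices modulo 3, property 2 follows.

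At $\rho_0^*$, (10) gives $\chi_\nu/\chi_1=\tan\psi_1/\tan\psi_0=\nu$. As $\chi_\ell$ is affine in $\ell$, we get $\chi_\ell=\ell\chi_1$ there for every $\ell$. This proves property 3 and shows that $\chi_\delta=(\delta/\nu)\chi_\nu$ at $\rho_0^*$.

Finally, $|\chi_\nu(\rho_i^*,h)|=|\sin\psi_{i+1}/\sin\psi_i|$. These three numbers have product 1, and those with $i=1,2$ are at least 1. Since $|\chi_\delta-\chi_\nu|\le h\nu$, the product in property 4 is at most $(\delta/\nu)(1+h\nu)^2\le2/5$. ∎

## 7 The lower bound

Fix $\delta$ and $\nu$ as in Proposition 7. We now choose the dimensions so that a random subspace enters the cycle.

**Constants.** Let $\sigma=h^{-c_2}$. We take the absolute constant $c_2\ge c_1+8$ so large that each expression $O^*(\sigma)$ in this section has norm at most $1/100$. This is possible because there are finitely many such expressions, and their hidden exponents do not depend on $c_2$. We treat two cases together:

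- **(i)** $\gamma_0=\gamma_*$. Put $\tau=1/2$, and let $m\ge20c_2$ be even.
- **(ii)** $\gamma_0\in[\gamma_*,\gamma]$ is arbitrary. Put $\tau=e^{-3/(2h)}$, and let $m\ge20c_2h\log h$ be even.

In both cases, Lemma 1 gives
$$h-h_k\le\sigma^2\ \text{ for }k\ge m/2,\qquad h-h_k\le\sigma^2\tau^j\ \text{ for }k\ge m+3j.\tag{11}$$

**Dimensions.** On $[0,3/h]$, the function $g_k=-F_{h_kL}$ is concave and vanishes at 0. Its derivative lies in $[1/5,h]$, and is at least $h/2$ when $k\ge m/2$. Define backwards
$$\hat\theta_m=\theta_*,\qquad\hat\theta_k=g_k^{-1}(\hat\theta_{k+1}).$$
The derivative bounds give $\hat\theta_k\le(2/h)^{m-k}$ for $k\ge m/2$, and $\hat\theta_k\le(10/h)^{m/2}$ for $k<m/2$. In particular, the inverses exist and $\hat\theta_k\le2/h$ for $k<m$. The number $\epsilon=\hat\theta_0$ satisfies
$$\tfrac12h^{-m}\le\epsilon\le h^{-m/3}\le\sigma^6,\qquad2^m\le\epsilon^{-1/4}.\tag{12}$$
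We set
$$p=\lceil\epsilon^{-3}\rceil,\qquad n=\lceil p\,\epsilon^{-2}\rceil,\qquad J=\left\lfloor\frac{\log(1/\epsilon)}{12h\nu}\right\rfloor,\qquad T=m+3J .$$
Then $\log n=\Theta(m\log h)$ and $J=\Theta(h\log n)$. Since $mh\nu\le\frac1{12}\log(1/\epsilon)$ by (7) and (12), we also have
$$(1+h\nu)^T\le\epsilon^{-1/3}.\tag{13}$$

A subscript $k$ on a quantity from Section 5 refers to $Y_k$, and $\theta_k=\arcsin\sqrt{\rho_k}$.

**Lemma 8.** *If $\mathcal Y_0$ is uniformly distributed, then with probability at least $1-1/n$,*
$$\theta_0=\epsilon(1+O(\epsilon)),\qquad\omega_0\le3\epsilon,\qquad\|W_0\|_F^2\ge\frac1{2\epsilon}.\tag{14}$$

*Proof.* Write $Y_0=Z(Z^TZ)^{-1/2}$ with a standard Gaussian $n\times p$ matrix $Z$. For $r\ge r'$, all singular values of a standard Gaussian $r\times r'$ matrix lie within $\sqrt{r'}+u$ of $\sqrt r$, except with probability $2e^{-u^2/2}$ [18, Corollary 5.35].

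We use this four times, with $u=\epsilon^{-1/2}\le\epsilon\sqrt p$. Up to factors $1+O(\epsilon)$:

- the singular values of $Z$ equal $\sqrt n$;
- its last row has norm $\sqrt p$;
- its first $p+1$ rows have spectral norm at most $2\sqrt p$;
- the same rows, read as one vector, have norm $p$.

These statements imply (14). The failure probability is at most $8e^{-1/(2\epsilon)}\le1/n$. ∎

**Proposition 9.** *Assume (14). Then Algorithm 1 has $\mathcal Y_k=\mathcal V_k$ and $\omega_k\le\epsilon^{1/2}$ for all $k\le T$. Moreover, for $0\le j\le J$,*
$$|\rho_{m+3j}-\rho_0^*|\le\sigma\tau^j,\qquad\|z_{m+3j}\|\le\epsilon^{2/3}2^{-j}.\tag{15}$$

*Proof.* We first study the sequence defined by $Y_{k+1}=\Phi_{h_k}(Y_k)$, and identify it with the iterates at the end. Call $k$ *regular* if $y_k\ne0$, $\omega_k\le\epsilon^{1/2}$ and $|\chi_1(\rho_k,h_k)|\ge1/5$. Proposition 6(b) applies at every regular index. We prove by induction that all $k\le T$ are regular. Each estimate below at an index $k$ uses regularity only at earlier indices.

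*The other columns.* We have $\|U_{k+1}\|\le(1+h\nu)\|U_k\|+O^*(\epsilon^{3/2})$. Summing the geometric series, with $1/(h\nu)\le h$ and (13), gives
$$\|U_k\|\le\epsilon^{-1/3}\big(3\epsilon+O^*(\epsilon^{3/2})\big)\le4\epsilon^{2/3}.\tag{16}$$

*Entering the cycle.* Let $d_k=|\log(\theta_k/\hat\theta_k)|$, so that $d_0=O(\epsilon)$. Suppose $k<m$, $d_k\le1/10$ and $\|z_k\|\le3\cdot2^k\epsilon$. Then $\theta_k\le3/h$. An increasing concave function that vanishes at 0 does not expand logarithmic distances, so
$$|\log(g_k(\theta_k)/\hat\theta_{k+1})|\le d_k .$$
In particular, $\theta_k/5\le g_k(\theta_k)<0.9$, and (10) gives $|\chi_1|\ge1/5$. By (12) and (16), $\omega_k\le\|U_k\|+\|z_k\|\le\epsilon^{1/2}$. So $k$ is regular.

Proposition 6(b) now gives $\sin\theta_{k+1}=(1+O^*(\epsilon))\sin g_k(\theta_k)$, and hence $d_{k+1}\le d_k+O^*(\epsilon)$. Since $(m+1)\epsilon\le\sigma^2$, the accumulated error is $O^*(\sigma^2)\le\sigma/100$. Also, $|\chi_0|$ and $|\chi_\delta|$ are at most $1+h(\rho_k+\nu)\le1+20/h$, so $\|z_{k+1}\|\le2\|z_k\|$. The induction therefore reaches $k=m$, with $d_m\le\sigma/100$ and $\|z_m\|\le3\epsilon^{3/4}$. This proves (15) for $j=0$.

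*One period.* Suppose (15) holds for some $j<J$. Put $k=m+3j$ and $r=\sigma\tau^j$. Then $\|z_k\|\le\sigma r$, and (11) gives $h-h_{k+i}\le\sigma r$ for $i\ge0$. For $i=0,1,2$ in turn, Proposition 6(b) and the derivative bounds on $R$ and $\chi_\ell$ give
$$\begin{aligned}\rho_{k+i}&=\rho_i^*+O^*(r),&\chi_\ell(\rho_{k+i},h_{k+i})&=\chi_\ell(\rho_i^*,h)+O^*(r),\\ z_{k+i}&=O^*(\|z_k\|),\qquad&a_{k+i}&=\pm a_k+O^*(r).\end{aligned}\tag{17}$$
Each of these indices is regular: Proposition 7 bounds $\chi_1$, and (16) gives $\omega_{k+i}=O^*(\epsilon^{2/3})\le\epsilon^{1/2}$.

Because $\rho_0^*$ is a critical point, Taylor's formula gives the better estimate
$$\rho_{k+1}-\rho_1^*=O^*(r^2+\sigma r)=O^*(\sigma r).$$
After two more steps, $|\rho_{k+3}-\rho_0^*|=O^*(\sigma r)\le\tau r$. Composing the three formulas for $z^+$, and using properties 3 and 4 of Proposition 7, we get
$$\|z_{k+3}\|\le\left(\tfrac25+O^*(\sigma)\right)\|z_k\|\le\tfrac12\|z_k\| .$$
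This proves (15) for $j+1$, which also makes $k+3$ regular.

*The search.* Suppose that the algorithm agrees with our sequence up to an index $k<T$, with $\mathcal Y_k=\mathcal V_k$. Then $f(\mathcal Y_k)\le f(\mathcal Y_0)$, so $E_k\ge E_0-1$ by (8). By (7), (12) and (14),
$$\nu E_k\ge\frac{3\nu^2}{10\epsilon}-\nu\ge\frac{30}{h^4\epsilon}-1\ge20 .$$
Proposition 5 and (4) show that the search returns $\mathcal Y_{k+1}=\mathcal V_{k+1}$, with basis $\Phi_{h_k}(Y_k)$. ∎

The distance to the cycle decays geometrically. In each period, the overlap with one wanted direction is multiplied by roughly this distance.

**Proposition 10.** *Assume (14). There is a unit vector $e\in\mathcal V_\alpha$ with $\|Y_T^Te\|\le\tau^{J(J-1)/2}$.*

*Proof.* Let $k=m+3j$ with $j<J$. By (9), $C_{k+3}=C_kP_j$, where $P_j$ is the product of the matrices $M_0$ at the indices $k$, $k+1$ and $k+2$, in this order. Proposition 7 and (17) give $\chi_0(\rho_k,h_k)=O^*(\sigma\tau^j)$. Proposition 6(a) and (17) then imply
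$$P_j^Ta_k=O^*(\sigma\tau^j),\qquad P_j=\kappa_j\Pi_k+O^*(\sigma),\qquad\kappa_j=\prod_{i=0}^2(1+h_{k+i}\nu)\ge1.\tag{18}$$

We construct unit vectors $x_j$ with $|a_{m+3j}^Tx_j|\ge1/2$, starting from $x_0=a_m$. Given $x_j$, choose a unit vector $x_{j+1}$ and a scalar $\xi_j$ such that
$$P_jx_{j+1}=\xi_jx_j .$$
If $P_j$ is invertible, normalize $P_j^{-1}x_j$. Otherwise take a null vector and $\xi_j=0$. The first estimate in (18) gives
$$|\xi_j|\le2|a_k^TP_jx_{j+1}|=O^*(\sigma\tau^j)\le\tau^j .$$
The second gives $\|\Pi_kx_{j+1}\|\le|\xi_j|+O^*(\sigma)=O^*(\sigma)$. Since $a_{k+3}=\pm a_k+O^*(\sigma)$, we obtain $|a_{k+3}^Tx_{j+1}|\ge1/2$, as required.

It follows that
$$\|C_Tx_J\|=\|C_mx_0\|\prod_{j<J}|\xi_j|\le\tau^{J(J-1)/2}.$$
The matrix $C_T$ is square, so it has the same smallest singular value as its transpose. This gives $e$. ∎

We can now state the main result.

**Theorem 11.** *There are absolute constants $c,c'>0$ with the following property. Let $N$ be sufficiently large, and let $\delta=\Theta(N^{-2})$ and $\nu$ be given by Proposition 7. Let $m$ be even, and suppose that either*

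*(i) $\gamma_0=\gamma_*$ and $m\ge c'$, or*

*(ii) $\gamma_0\in[\gamma_*,\gamma]$ and $m\ge c'\delta^{-1/2}\log(1/\delta)$.*

*Then there are $n=\delta^{-\Theta(m)}$ and $p=\Theta(n^{3/5})$ for which the following holds. Run Algorithm 1 in exact arithmetic on the matrix (6), from a uniformly random $\mathcal X_0$. With probability at least $1-1/n$, we have $\theta_{\max}(\mathcal X_k)\ge\pi/3$ for all*
$$k\le\frac{c\log^2n}{\delta\,\log(1/\delta)}\quad\text{in case (i)},\qquad k\le\frac{c\log^2n}{\sqrt\delta\,\log(1/\delta)}\quad\text{in case (ii)}.$$

*Proof.* By Lemma 8 we may assume (14). Take $e$ from Proposition 10. It suffices to show that $\|X_k^Te\|\le1/2$.

For $k\le T$, Proposition 9 and Lemma 2 give $\|X_k^Te\|\le2\epsilon^{1/2}$. Since $\mathcal Y_T=\mathcal V_T$, Lemma 2 also gives
$$\|X_{T+i}^Te\|\le(h+6)^i\,\tau^{J(J-1)/2}\qquad(i\ge1).$$
This is at most $1/2$ as long as
$$i\le\frac{\frac12J(J-1)\log(1/\tau)-\log2}{\log(h+6)} .$$
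Here $J=\Theta(h\log n)$ and $h=\Theta(\delta^{-1/2})$. Finally, $\log(1/\tau)$ equals $\log2$ in case (i) and $3/(2h)$ in case (ii). ∎

**Remark.** Once per period, the tangent vector in step 4 has spectral norm about $h/2$, far outside the injectivity domain of the exponential map. The initialization hypothesis of [4] rules out such steps. Without that hypothesis they are still defined by (1), and in our example they occur with high probability.

## 8 Comparison with the unaccelerated methods

The matrices and starting points above are harmless for the basic methods.

**Proposition 12.** *Let $\lambda_1=\lambda_p=1$, $\lambda_n=0$ and $\theta_{\max}(\mathcal Y)<\pi/2$. One step of subspace iteration, or one step $Y\mapsto\Phi_1(Y)$ of steepest descent, divides $\tan^2\theta_{\max}$ by at least $1+\frac23\delta$.*

*Proof.* Subspace iteration multiplies $\tan\theta_{\max}$ by at most $\lambda_{p+1}/\lambda_p=1-\delta$ [14].

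For steepest descent, put $B=I-Y^TAY$. The first $p$ rows satisfy $C^+=CM$ with $M=\mathsf c(Q)+B\,\mathsf s(Q)$, where
$$0\preceq Q=Y^T(I-A)^2Y-B^2\preceq B\preceq I .$$
For every vector $x$,
$$x^TMx\ge\|x\|^2-\tfrac12x^TQx+x^TBx-\tfrac16\|Bx\|\|Qx\|\ge\|x\|^2+\tfrac13x^TBx .$$
Hence $MM^T\succeq M+M^T-I\succeq I+\frac23B$. With $S=CC^T$, the inequality $B\succeq\delta(I-C^TC)$ gives $S^+\succeq S+\frac23\delta(S-S^2)$. So $w=\lambda_{\min}(S)=\cos^2\theta_{\max}$ satisfies $w^+\ge w+\frac23\delta w(1-w)$. This implies
$$\frac{1-w^+}{w^+}\le\frac{1-w}{w}\cdot\frac{1-\frac23\delta w}{1+\frac23\delta(1-w)}\le\frac{1-w}{w}\cdot\frac1{1+\frac23\delta}.\qquad∎$$

In particular, both methods converge from the starting points of Theorem 4.

For the random start, the smallest singular value of a standard Gaussian $p\times p$ matrix is below $u/\sqrt p$ with probability at most $2.35u$ [15]. Take $u=1/n$, and use $\|Z\|\le2\sqrt n$ from the proof of Lemma 8. With probability at least $1-4/n$, the conclusion of Theorem 11 then holds together with $\cos\theta_{\max}(\mathcal X_0)\ge n^{-2}$.

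On this event, both unaccelerated methods reach $\theta_{\max}\le1/n$ within $O(\delta^{-1}\log n)$ iterations. Algorithm 1 needs more iterations just to get below $\pi/3$, by a factor $\Omega(m)$ in case (i) and $\Omega(m\sqrt\delta)$ in case (ii). Since $m$ is free, both factors are unbounded.

## 9 Conclusion

The accelerated guarantee of [4] does not extend to uniformly random starting subspaces. For large $p$, it also does not extend to all subspaces whose principal angles are small. In both cases the cause lies in the algorithm: a search shared by all columns accepts long geodesic steps that remove a wanted eigenvector from the iterate.

Our examples have two limitations. First, the random-start example needs tuned eigenvalues and overlaps far below machine precision. It restricts what can be proved about the method, and we make no claim about typical floating-point runs. Second, both examples need large $p$ and start far from the solution in Riemannian distance, so they say nothing about $p=1$ or about the optimal local radius. They also do not cover variants that truncate the momentum step or use a retraction for it, which are natural candidates for a global guarantee.
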